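# A short proof of the description of efficient sets in Euclidean location with attraction and repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract** A facility is to be placed near a set of attracting points and far from a set of repulsive points. When both sets are nonempty and compact, the space is Euclidean and there are no constraints, Jourani, Michelot and Ndiaye determined the strictly efficient, efficient and weakly efficient locations. We give a much shorter proof of their description. By adding two affine functions, we show that the efficient set and the weakly efficient set are each either the strictly efficient set or the whole space. A single projection then identifies the strictly efficient set. No case analysis on the position of the demand points is needed, and relative interiors serve only to restate one criterion. Apart from that criterion, the description and its proof carry over to Hilbert spaces, with closed convex hulls in place of convex hulls.

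**Keywords** Continuous location · Efficiency · Attraction and repulsion · Separating affine functions

## 1 Introduction

An airport or a waste treatment plant should be close to those who use it and far from those whom it disturbs. Location models with this conflict are surveyed in Carrizosa and Plastria (1999). Many of them merge the distances into one objective (Chen et al. 1992; Wagner et al. 2016) or into two (Ohsawa 2000).

One may also keep a separate criterion for each demand point and look for the undominated locations. With attraction only and Euclidean distances, these form the convex hull of the demand points. The underlying geometric fact goes back to Fejér (1922). For its role in location theory and for other norms, see Wendell and Hurter (1973) and Durier and Michelot (1986).

Jourani, Michelot and Ndiaye (2009), cited below as JMN, solved the unconstrained Euclidean problem with both attraction and repulsion. Let $C$ and $D$ be the convex hulls of the attracting and of the repulsive points, both sets being nonempty and compact. The main theorem of JMN (their Theorem 4.5) has two parts. First, the efficient set always equals the strictly efficient set or the weakly efficient set. Second, if $C\cap D=\emptyset$, all three sets equal $C+\operatorname{cone}(C-D)$.

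Their proof is the only one we know. It studies the three notions one after another and then compares them, through their Theorems 4.1, 4.3 and 4.4, Proposition 4.1 and Lemma 4.2. Along the way it separates convex sets and reflects a point four times. It also invokes the proper separation theorem twice, and treats apart the case of demand points lying in a hyperplane.

In this paper we prove the same theorem from two observations.

- Affine functions that separate the attracting from the repulsive points can be added. Hence, as soon as one point is strictly (or strongly) dominated, every dominated point is. Only one of the three sets has to be computed.
- The candidate for that set is mapped into itself by $z\mapsto 2z-b$ for every repulsive point $b$. Hence a hyperplane supporting it at a nearest point already has the repulsive points on the correct side.

The whole proof consists of Lemma 3.1, Theorems 3.1 and 4.1, Lemma 4.1 and the proof of Theorem 4.3, each a few lines long. It uses only compactness and the projection onto a closed convex set. The characterizations that JMN establish on the way follow at once.

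Several ingredients are borrowed. Reading dominance from a bisector and producing a dominating point by reflection are the basic tools of JMN. For attraction only, the bisector test and the linearization of squared distances also appear in Son et al. (2009) and Bhattacharya et al. (2009). The formula in Lemma 3.1 is an inversion, a device used in computational geometry by Brown (1979). Finally, JMN combine two affine functions in the proof of their Theorem 4.3(ii), in the special case where one of them vanishes at all demand points. Our point is that this operation, applied in general, replaces all the comparisons between the three sets.

Section 2 fixes the notation. Section 3 expresses dominance by affine functions and compares the three notions of efficiency. Section 4 computes the efficient sets, and Sect. 5 concludes.

## 2 Notation, definitions and standard facts

Unless otherwise stated, $X\neq\{0\}$ is a finite dimensional real space with scalar product $\langle\cdot,\cdot\rangle$ and associated norm $\|\cdot\|$. The attracting points form a nonempty compact set $A^+\subset X$ and the repulsive points a nonempty compact set $A^-\subset X$.

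We write $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{ri}$ for convex hull, closure and relative interior, and $\operatorname{cone}(M):=\{tv:\ t\ge0,\ v\in M\}$. Put
$$C:=\operatorname{co}(A^+),\qquad D:=\operatorname{co}(A^-),\qquad L:=\operatorname{cl}\operatorname{cone}(C-D),\qquad K:=C+L .$$
The sets $C$ and $D$ are compact and convex, and $L$ is a closed convex cone. Hence $K$ is closed and convex, and it contains $C$.

**Definition 2.1** A point $x$ is *dominated* by $y\ne x$ if
$$\|a-y\|\le\|a-x\|\quad\forall a\in A^+,\qquad\qquad \|b-y\|\ge\|b-x\|\quad\forall b\in A^-.$$
It is *strictly dominated* by $y$ if moreover one of these inequalities is strict, and *strongly dominated* by $y$ if they all are.

**Definition 2.2** The sets $SE$, $E$ and $WE$ of *strictly efficient*, *efficient* and *weakly efficient* points consist of the points of $X$ that are, respectively, not dominated, not strictly dominated and not strongly dominated.

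Thus $SE\subset E\subset WE$. We use the projection theorem in its usual form: if $M$ is nonempty, closed and convex, every $x$ has a unique nearest point $p=\operatorname{Proj}_M(x)$ in $M$, and
$$\langle p-x,\,z-p\rangle\ge0\qquad\forall z\in M. \tag{1}$$

## 3 Conditions for efficiency in terms of separators

The proofs in this section use neither compactness nor finite dimension. They only require $A^+\neq\emptyset$.

**Definition 3.1** A *separator* is an affine function $f(z)=\langle w,z\rangle+\alpha$ such that
$$f(a)\ge0\quad\forall a\in A^+,\qquad\qquad f(b)\le0\quad\forall b\in A^-.$$
It is *proper* if one of these inequalities is strict, and *strong* if they all are.

**Lemma 3.1** *A point $x$ is dominated (resp. strictly dominated, strongly dominated) if and only if $f(x)<0$ for some separator (resp. proper separator, strong separator) $f$.*

*Proof* For $y\neq x$, the function
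$$f_{x,y}(z):=\|z-x\|^2-\|z-y\|^2=2\langle y-x,\,z-x\rangle-\|y-x\|^2 \tag{2}$$
is affine and negative at $x$. By definition, $y$ dominates (strictly dominates, strongly dominates) $x$ exactly when $f_{x,y}$ is a separator (a proper one, a strong one). This gives necessity.

Conversely, let $f$ be a separator with $f(x)<0$, rescaled so that $f(z)=\langle w,z-x\rangle-1$. Since $f\ge0$ on $A^+\ne\emptyset$, we have $w\neq0$. For $y:=x+2w/\|w\|^2$, formula (2) gives $f_{x,y}=4f/\|w\|^2$, a separator of the same kind as $f$. □

The next result is the central step.

**Theorem 3.1** *The following alternatives hold:*

(i) *$E=SE$ if a proper separator exists, and $E=X$ otherwise;*

(ii) *$WE=SE$ if a strong separator exists, and $WE=X$ otherwise.*

*Proof* If there is no proper (resp. strong) separator, Lemma 3.1 shows that no point is strictly (resp. strongly) dominated.

Suppose that $g$ is a proper (resp. strong) separator, and let $x\notin SE$. By Lemma 3.1, some separator $f$ has $f(x)<0$. For large $t>0$, the function
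$$h:=g+tf$$
is negative at $x$. As $h\ge g$ on $A^+$ and $h\le g$ on $A^-$, it is also a proper (resp. strong) separator. By Lemma 3.1 again, $x\notin E$ (resp. $x\notin WE$). □

## 4 Description of the efficient sets

It remains to compute $SE$ and to decide when proper or strong separators exist.

### 4.1 Strict efficiency without constraints

**Theorem 4.1** (JMN, Theorem 4.1(ii)) *We have $SE=K$.*

*Proof* A separator $f$ is nonnegative on $C$ and nonpositive on $D$. Its linear part is therefore nonnegative on $C-D$, hence on $L$. So $f\ge0$ on $C+L=K$, and Lemma 3.1 gives $K\subset SE$.

Let $x\notin K$, and set $p:=\operatorname{Proj}_K(x)$ and $f(z):=\langle p-x,z-p\rangle$. Then $f(x)<0$, and $f\ge0$ on $K\supset A^+$ by (1). Write $p=c+v$ with $c\in C$ and $v\in L$. For every $b\in A^-$,
$$2p-b=c+\big(2v+(c-b)\big)\in K,\qquad\text{so}\qquad f(b)=-f(2p-b)\le0 .$$
Thus $f$ is a separator, and $x\notin SE$ by Lemma 3.1. □

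### 4.2 Efficiency without constraints

Theorems 3.1(i) and 4.1 already determine $E$. To state the answer in the language of JMN, we recall the proper separation theorem (Rockafellar 1970, Theorem 11.3). It says that two nonempty convex subsets of $\mathbb R^n$ have disjoint relative interiors if and only if they lie in opposite closed half-spaces of some hyperplane that does not contain both of them. The proof of the main theorem in Sect. 4.3 does not depend on this subsection.

**Theorem 4.2** (JMN, Proposition 4.1 and Theorem 4.3(iii)) *If $\operatorname{ri}(C)\cap\operatorname{ri}(D)=\emptyset$, then $E=SE\neq X$. Otherwise $E=X$.*

*Proof* A constant separator is zero, so a proper separator is nonconstant. By the theorem just recalled, one exists if and only if $\operatorname{ri}(C)\cap\operatorname{ri}(D)=\emptyset$. In that case it is negative somewhere, so $SE\ne X$ by Lemma 3.1. Now apply Theorem 3.1(i). □

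The auxiliary assertions in Theorems 4.1 and 4.3 of JMN follow as well.

**Corollary 4.1** *The following hold:*

(i) *if $C$ meets $\operatorname{ri}(\operatorname{co}(\{x\}\cup D))$, then $x\in SE$;*

(ii) *if no hyperplane contains $A^+\cup A^-$, then $E=SE$;*

(iii) *if a hyperplane $H$ contains $A^+\cup A^-$, then $E\subset H$ if and only if $\operatorname{ri}(C)\cap\operatorname{ri}(D)=\emptyset$.*

*Proof* Let $x\notin SE$ and take a separator $f$ with $f(x)<0$. It is nonpositive and not identically zero on $\operatorname{co}(\{x\}\cup D)$. It is therefore negative on the relative interior of this set, which thus misses $C$. This proves (i). Under the hypothesis of (ii), $f$ cannot vanish on all of $A^+\cup A^-$, so it is proper and $x\notin E$. In (iii) we have $K\subset H$, and Theorems 4.1 and 4.2 apply. □

### 4.3 Weak efficiency without constraints

We need two elementary facts about disjoint compact convex sets, and include their proofs for completeness.

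**Lemma 4.1** *A strong separator exists if and only if $C\cap D=\emptyset$. In that case $\operatorname{cone}(C-D)$ is closed.*

*Proof* A strong separator is positive on $C$ and negative on $D$, so these sets are disjoint. Conversely, if they are disjoint, choose $c\in C$ and $d\in D$ at minimal distance $\delta>0$. Then $c=\operatorname{Proj}_C(d)$, and (1) gives, for $z\in C$,
$$\|z-d\|^2-\|z-c\|^2=\delta^2+2\langle c-d,\,z-c\rangle>0 .$$
By symmetry, the affine function on the left is negative on $D$, so it is a strong separator.

Finally, suppose that $t_nv_n\to u$ with $t_n\ge0$ and $v_n\in C-D$. Since $\|v_n\|\ge\delta$, the sequence $(t_n)$ is bounded. A subsequence of $(t_n,v_n)$ then converges to some $(t,v)$ with $t\geq0$ and $v\in C-D$, and $u=tv$. □

We can now prove the main theorem, which is the content of (i) and (ii) below.

**Theorem 4.3** (JMN, Theorem 4.5, Proposition 4.2 and Theorem 4.4) *Let $A^+$ and $A^-$ be nonempty compact subsets of the Euclidean space $X$. Then:*

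(i) *$E=SE$ or $E=WE$;*

(ii) *if $C\cap D=\emptyset$, then $SE=E=WE=C+\operatorname{cone}(C-D)\neq X$;*

(iii) *if $C\cap D\ne\emptyset$, then $WE=X$;*

(iv) *$x\in WE$ if and only if $C\cap\operatorname{co}(\{x\}\cup D)\neq\emptyset$.*

*Moreover, the three sets are closed and convex.*

*Proof* (i) If $E\neq SE$, Theorem 3.1(i) gives $E=X$, and then $WE=X$ too.

(ii), (iii) If $C\cap D=\emptyset$, Lemma 4.1 provides a strong separator and shows that $K=C+\operatorname{cone}(C-D)$. Theorems 3.1(ii) and 4.1 give $WE=SE=K$, and $E$ lies between these sets. By Lemma 3.1, $K$ misses $A^-$. If $C\cap D\neq\emptyset$, there is no strong separator, so $WE=X$.

(iv) By Lemma 3.1, $x\notin WE$ exactly when the pair $(A^+,\{x\}\cup A^-)$ has a strong separator. Apply Lemma 4.1 to this pair.

The last assertion holds because each of the three sets is $K$ or $X$. □

The set $C+\operatorname{cone}(C-D)$ is the penumbra cast by $C$ when $D$ is a light source, in the terminology of Rockafellar (1970, Sect. 3).

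A small example shows the three possible situations. In $\mathbb R^2$, take $A^+=\{(-1,0),(1,0)\}$ and $A^-=\{(s,0)\}$.

- For $s=2$, the three sets equal the half-line $(-\infty,1]\times\{0\}$.
- For $s=1$, the sets $SE$ and $E$ equal that half-line, while $WE=\mathbb R^2$.
- For $s=0$, we have $SE=\mathbb R\times\{0\}$ and $E=WE=\mathbb R^2$.

For $s=1$, the point $x=(0,1)$ is dominated by $(0,-1)$, but with equality in every criterion. The corresponding separator is $f(z)=-z_2$. Combining it with the proper separator $g(z)=1-z_1$ gives $h=g+2f$, and Lemma 3.1 turns $h$ into the point $(-2/5,1/5)$, which dominates $x$ strictly.

*Remark 4.1* The cases with only one kind of demand point are easy. If $A^-=\emptyset$, the constant $1$ is a strong separator, and the proof of Theorem 4.1 with $L=\{0\}$ gives $SE=E=WE=C$. If $A^+=\emptyset$, each point is strongly dominated by every sufficiently distant point, so the three sets are empty.

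*Remark 4.2* Theorems 4.1 and 4.3 hold in any real Hilbert space $X\neq\{0\}$ for nonempty compact $A^+$ and $A^-$, provided $C$ and $D$ denote the closed convex hulls. Indeed, these hulls are compact by Mazur's theorem, and (1) remains valid. A strong separator is bounded away from zero on $A^+$ and on $A^-$, so it keeps its strict signs on $C$ and $D$. The proofs are otherwise unchanged.

### 4.4 Efficiency under constraints

Let $\Omega\subset X$ be nonempty, closed and convex. Define $SE(\Omega)$, $E(\Omega)$ and $WE(\Omega)$ as in Definition 2.2, with both $x$ and its competitors $y$ restricted to $\Omega$. The last inclusion below is Proposition 4.3 of JMN. Through Lemma 3.1, their argument covers the other two notions as well.

**Proposition 4.1** *We have $\operatorname{Proj}_\Omega(SE)\subset SE(\Omega)$, $\operatorname{Proj}_\Omega(E)\subset E(\Omega)$ and $\operatorname{Proj}_\Omega(WE)\subset WE(\Omega)$.*

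*Proof* Suppose that $y\in\Omega$ dominates $x=\operatorname{Proj}_\Omega(\bar x)$. Since the nearest point is unique, the separator $f_{x,y}$ of (2) is negative at $\bar x$. It is proper if the dominance is strict, and strong if the dominance is strong. By Lemma 3.1, $\bar x$ is dominated in the same sense as $x$. □

## 5 Conclusion

For nonempty compact sets of demand points in a Euclidean space, and without constraints, there is essentially one efficient set to compute. It is $K$, and one projection identifies it. Each of $E$ and $WE$ equals $K$ when a separator of the corresponding kind exists, and equals the whole space when none does. This yields the theorem of Jourani, Michelot and Ndiaye in full.

The argument depends on a difference of squared distances being affine, so it says nothing about norms that do not come from a scalar product. Under constraints it gives only the inclusions of Proposition 4.1, because the dominating point built in Lemma 3.1 need not be feasible.

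## References

Bhattacharya, B., Bishnu, A., Cheong, O., Das, S., Karmakar, A., & Snoeyink, J. (2009). On finding non-dominated points using compact Voronoi diagrams. arXiv:0909.0814.

Brown, K. Q. (1979). Voronoi diagrams from convex hulls. *Information Processing Letters*, *9*, 223–228.

Carrizosa, E., & Plastria, F. (1999). Location of semi-obnoxious facilities. *Studies in Locational Analysis*, *12*, 1–27.

Chen, P. C., Hansen, P., Jaumard, B., & Tuy, H. (1992). Weber's problem with attraction and repulsion. *Journal of Regional Science*, *32*, 467–485.

Durier, R., & Michelot, C. (1986). Sets of efficient points in a normed space. *Journal of Mathematical Analysis and Applications*, *117*, 506–528.

Fejér, L. (1922). Über die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen. *Mathematische Annalen*, *85*, 41–48.

Jourani, A., Michelot, C., & Ndiaye, M. (2009). Efficiency for continuous facility location problems with attraction and repulsion. *Annals of Operations Research*, *167*, 43–60.

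Ohsawa, Y. (2000). Bicriteria Euclidean location associated with maximin and minimax criteria. *Naval Research Logistics*, *47*, 581–592.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton: Princeton University Press.

Son, W., Lee, M.-W., Ahn, H.-K., & Hwang, S.-w. (2009). Spatial skyline queries: an efficient geometric algorithm. arXiv:0903.3072.

Wagner, A., Martínez-Legaz, J.-E., & Tammer, C. (2016). Locating a semi-obnoxious facility: a Toland–Singer duality based approach. *Journal of Convex Analysis*, *23*, 1185–1204.

Wendell, R. E., & Hurter, A. P. (1973). Location theory, dominance, and convexity. *Operations Research*, *21*, 314–320.
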